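# RIDGE APPROXIMATION OF BAYES INVERSES: DIMENSION-FREE RATES UNDER GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ridge function fields solve a remote sensing inverse problem by regression on simulated data, and were proved consistent by Frouin and Pelletier. We determine how many ridge functions this method requires when the noise is standard Gaussian and the signal has Euclidean norm at most $R$, with $R\ge2$. In every dimension, and for every prior and forward operator, the posterior mean of a response bounded by one is within $\varepsilon\le 1/2$ in $L_2$ of a one-hidden-layer network with $\varepsilon^{-CR^2\log^3R}$ units. Conversely, for large $R$ and $\varepsilon\le e^{-CR}$, some models require $\varepsilon^{-cR^2}$ ridge functions, whatever their profiles and weights. Up to logarithms, the worst-case exponent is thus the signal-to-noise ratio $R^2$. A polynomial convergence rate for least-squares ridge function fields follows when the forward operator is Hölder in the effect modifier.

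*Index Terms* — Ridge function approximation, inverse problem, posterior mean, nonparametric regression, curse of dimensionality.

*AMS Classification*: 62G08, 41A25, 41A63.

## 1 Introduction

In ocean color remote sensing, an oceanic quantity $Y$ has to be recovered from a vector $X$ of $d$ noisy radiances, recorded under a known viewing geometry $T$. Pelletier and Frouin (2006) do this by simulation. They draw the state of the ocean and atmosphere from a prior, apply the forward operator, add noise, and regress $Y$ on $(X,T)$. Their regression model, a *ridge function field*, is a one-hidden-layer network in $x$ whose weights depend on $t$. Its target is the posterior mean of $Y$, which we call the *Bayes inverse*.

Frouin and Pelletier (2009) proved that least-squares ridge function fields are consistent, and left the convergence rates open. They also explain that ridge functions were chosen mainly for their speed of execution, which is set by the number of units. This raises a question about the method as a whole: how many ridge functions does a Bayes inverse require? The forward operator is complicated and the prior is at the user's discretion, so one would like to assume no regularity of either.

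The same question arises for diffusion models, where the score is a Bayes inverse up to a linear term. The dimension-free bound of Barron (1993) requires control of a Fourier norm, and a posterior mean is a quotient for which no such control is apparent. Cole and Lu (2024) obtain dimension-free rates by assuming that the log-density is itself well approximated by a network. Liu, Yang, and Zhu (2026) approximate scores by shallow networks through Sobolev estimates whose order depends on $d$. For priors carried by balls of radius $R$, Gatmiry, Kelner, and Lee (2024) use piecewise polynomials of degree $O\big((R^6+\log^3\frac1\varepsilon)\log^4\frac1\varepsilon\big)$, which leads to quasi-polynomial size. Lipschitz continuity alone does not give a width polynomial in both $d$ and $1/\varepsilon$ (Safran, Eldan, and Shamir, 2019).

We prove that polynomial width always suffices when the noise is standard Gaussian, the response is bounded, and the signal has norm at most $R$. The width is $\varepsilon^{-CR^2\log^3R}$, with no dependence on the dimension or the prior. To our knowledge, no such bound was known even for a fixed $R$. We also show that the exponent cannot be lowered below $cR^2$. The upper bound may be viewed as a Gaussian counterpart of the sparse Fourier approximation theorem of Mansour (1995) for Boolean formulas, from which we borrow the idea of random restrictions. The lower bound uses a radial function, in the tradition of the depth separations of Eldan and Shamir (2016), Daniely (2017), and, for Gaussian inputs, Bortolotto, Ganacim, and Oliveira (2026). The additional constraint here is that the hard function must be a posterior mean for a signal whose radius does not grow with $d$.

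Section 2 states the approximation theorem (Theorem 2.1) and the resulting rates for ridge function fields (Theorem 2.2). Section 3 contains the proofs.

## 2 Bayes inverses and ridge function fields

Throughout, $|\cdot|$ is the Euclidean norm, $\gamma_\theta$ is the law $N(\theta,I_d)$, and $\gamma=\gamma_0$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

We first fix the geometry. A *model of radius $R$* is a random pair $(\Theta,Y)$ in $\mathbb R^d\times\mathbb R^{d'}$, together with an observation $X$, such that
$$|\Theta|\le R,\qquad |Y|\le1,\qquad X=\Theta+G,$$
where $G\sim\gamma$ is independent of $(\Theta,Y)$. Here $\Theta$ is the output of the forward operator, and the law of $(\Theta,Y)$ is arbitrary. We write $\mu$ for the law of $X$. The Bayes inverse is
$$m(x)=\mathbb E[Y\mid X=x]=\frac{\mathbb E\big[Ye^{\langle\Theta,x\rangle-|\Theta|^2/2}\big]}{\mathbb E\big[e^{\langle\Theta,x\rangle-|\Theta|^2/2}\big]}.\tag{2.1}$$

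A *ridge function* is a function $x\mapsto g(\langle a,x\rangle)$. Fix a squashing function $\sigma$, that is, a nondecreasing function with limits $0$ at $-\infty$ and $1$ at $+\infty$. A *network of size at most $M$* is a function
$$f(x)=c_0+\sum_{j=1}^Kc_j\,\sigma(\langle a_j,x\rangle+b_j),\qquad c_j\in\mathbb R^{d'},\quad K\le M,\quad\sum_{j=0}^K|c_j|\le M .$$

**Theorem 2.1** *There are positive absolute constants $\underline C$, $\overline C$ and $R_0$ with the following properties.*

*(i) Let $R\ge2$ and $0<\varepsilon\le1/2$. For every model of radius $R$, there is a network $f$ of size at most*
$$\varepsilon^{-\overline CR^2\log^3R}$$
*such that $\|m-f\|_{L_2(\gamma_\theta)}\le\varepsilon$ for all $|\theta|\le R$. In particular, $\|m-f\|_{L_2(\mu)}\le\varepsilon$.*

*(ii) Let $R\ge R_0$ and $0<\varepsilon\le e^{-\overline CR}$. There is a model of radius $R$, with $Y\in\{0,1\}$ and $d\le R^2\log(1/\varepsilon)$, such that $\|m-f\|_{L_2(\mu)}>\varepsilon$ whenever $f$ is a sum of at most*
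$$\varepsilon^{-\underline CR^2}$$
*ridge functions belonging to $L_2(\mu)$.*

Now let the geometry vary. Let the state $S$, the geometry $T\in[0,1]^p$ and the noise $G\sim\gamma$ be independent. Let $Y\in[-1,1]$ be a function of $S$, and let $X=\Theta(S,T)+G$. We assume that, for some $H>0$ and $0<\alpha\le1$,
$$|\Theta(s,t)|\le R,\qquad\mathbb E|\Theta(S,t)-\Theta(S,t')|\le H|t-t'|_\infty^\alpha\quad\text{for all }s,t,t'.\tag{2.2}$$
Write $m(x,t)$ for the regression function and $\mu(dx,dt)$ for the law of $(X,T)$.

Given $n\ge2$ independent copies of $(X,T,Y)$, set
$$\kappa=\overline CR^2\log^3R,\qquad r=\frac1{5\kappa+10p/\alpha+2},\qquad\varepsilon_n=\Big(\frac{d\log n}n\Big)^{r/2}.$$
Let $\Psi_1,\dots,\Psi_{L_n}$ be the multilinear hat functions of the regular grid of mesh $1/\lceil\varepsilon_n^{-2/\alpha}\rceil$ on $[0,1]^p$, and let $K_n=\rho_n=L_n\lceil\varepsilon_n^{-\kappa}\rceil$. Following Frouin and Pelletier (2009), $\mathcal F_n$ is the set of fields
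$$(x,t)\mapsto c_0(t)+\sum_{j=1}^{K_n}c_j(t)\,\sigma\big(\langle a_j(t),x\rangle+b_j(t)\big)\tag{2.3}$$
whose weights lie in the span of the $\Psi_l$, the coefficients of each $c_j$ having $\ell_1$ norm at most $\rho_n$. The subset $\tilde{\mathcal F}_n$ consists of the fields with constant $a_j$ and $b_j$. Let $m_n$ be any estimate that minimizes the empirical squared risk to within $\varepsilon_n^2$, either over $\mathcal F_n$ or over $\tilde{\mathcal F}_n$. No truncation is applied.

**Theorem 2.2** *(i) If (2.2) holds with $R\ge2$, and if $\varepsilon_n\le1/2$, then*
$$\mathbb E\int(m_n-m)^2\,d\mu\le C(p,H)\Big(\frac{d\log n}n\Big)^r,$$
*where $C(p,H)$ depends only on $p$ and $H$.*

*(ii) Let $R\ge R_0$ and let $n$ be large enough in terms of $R$. There is a distribution satisfying (2.2), with $d\le C\log n$, such that*
$$\int(f-m)^2\,d\mu\ge n^{-C/R^2}$$
*for every $f$ of the form (2.3) with at most $n$ units and arbitrary measurable weights.*

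For fixed $p$ and $\alpha$, and in the worst case over dimensions $d\le\sqrt n$, the best rate exponent for untruncated fields with at most $n$ units is therefore $R^{-2}$ up to a factor $C\log^3R$. This limit belongs to the architecture: the hard Bayes inverse is, up to a negligible error, a logistic function of $|x|^2$.

Theorem 2.1 extends to Gaussian noise of any invertible covariance by whitening. With $Y=\Theta/R$, part (i) applies to the score $Rm(x)-x$ of $\mu$. With a finite prior, it applies to a softmax attention head with a standard Gaussian query, keys of norm at most $R$ and values of norm at most one, whatever the number of keys. The constants are large, and we make no claim about the time needed to find the network. We do not know whether the factor $\log^3R$ can be removed.

The upper bound rests on two constructions. At scale $1/R$, we expand the posterior in a Newton series whose nodes are chosen adaptively, and this series converges geometrically in any dimension. We then embed the resulting approximation in an analytic family of functions, and recover it by extrapolation from members of the family that vary only at that small scale.

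## 3 Proofs

### 3.1 Technical Lemmas

We write $\|h\|_\theta$ for the norm of $L_2(\gamma_\theta)$, and set $\|h\|_*=\sup_{|\theta|\le R}\|h\|_\theta$. The notation $L_4$ stands for $L_4(\gamma)$, and $Z$ denotes a standard Gaussian vector independent of everything else. By the Cauchy–Schwarz inequality,
$$\|h\|_\theta\le e^{|\theta|^2/4}\|h\|_{L_4}.\tag{3.1}$$
If $g(x)=\int e^{i\langle\xi,x\rangle}\nu(d\xi)$ for a measure $\nu$ with values in $\mathbb C$ or $\mathbb C^{d'}$, we set $\|g\|_{\mathcal B}=\int(1+|\xi|)\,d|\nu|$. This norm is submultiplicative.

In the first two lemmas, $a$ ranges over a finite alphabet, $|\theta_a|\le R$, $\pi_a>0$, and
$$q_x(a)=\frac{\pi_ae^{\langle\theta_a,x\rangle}}{\sum_{a'}\pi_{a'}e^{\langle\theta_{a'},x\rangle}}.$$
For a word $\mathbf a=(a_1,\dots,a_k)$ of length $|\mathbf a|=k$, put $q_x(\mathbf a)=\prod_iq_x(a_i)$. For $v>0$ and $b\in\mathbb R^d$, define
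$$M_v(b,\mathbf a)=\max_{y\in\mathbb R^d}\;q_{b+y}(\mathbf a)\,e^{-|y|^2/(2v)}.$$
The first assertion below is a regret bound of the type proved by Kakade and Ng (2004).

**Lemma 3.1** *We have*
$$\sum_{|\mathbf a|=k}M_v(b,\mathbf a)\le e^{kvR^2/2}.\tag{3.2}$$
*For each $(v,b,\mathbf a)$ there is a unit vector $u$ such that, for all $y$,*
$$q_{b+y}(\mathbf a)\le M_v(b,\mathbf a)\,e^{\langle u,y\rangle^2/(2v)}.\tag{3.3}$$
*Moreover, for all $\zeta\in\mathbb R^d$,*
$$M_v(b+\zeta,\mathbf a)\le e^{|\zeta|^2/(2v)}M_{2v}(b,\mathbf a).\tag{3.4}$$

**Proof.** Let $\ell(y)=\log q_{b+y}(\mathbf a)$. Then
$$\ell(y+h)-\ell(y)=\sum_i\langle\theta_{a_i},h\rangle-k\log\sum_aq_{b+y}(a)e^{\langle\theta_a,h\rangle}.$$
Thus $\ell$ is concave, and Jensen's inequality gives $\mathbb E\,\ell(y+\sqrt vZ)\ge\ell(y)-kvR^2/2$. Shifting the Gaussian and using Jensen's inequality again, we get for every $y$
$$\mathbb Ee^{\ell(\sqrt vZ)}=\mathbb Ee^{\ell(y+\sqrt vZ)-\langle y,Z\rangle/\sqrt v-|y|^2/(2v)}\ge e^{\ell(y)-|y|^2/(2v)-kvR^2/2}.$$
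Maximize over $y$ and sum over $\mathbf a$. The left sides add up to one, which proves (3.2).

At a maximizer $y_0$ we have $\nabla\ell(y_0)=y_0/v$. By concavity,
$$\ell(y)\le\log M_v(b,\mathbf a)+\frac{2\langle y_0,y\rangle-|y_0|^2}{2v}.$$
This gives (3.3), with $u$ such that $y_0=|y_0|u$. Finally, (3.4) follows from $|\zeta+y|^2\le2|\zeta|^2+2|y|^2$. □

The next lemma is the main one. It uses the Newton form of Kergin interpolation (Micchelli, 1980). The nodes, however, are not fixed: along each term of the expansion they follow a rounded version of the iteration of Kaczmarz (1937). Set $\delta_0=10^{-6}$.

**Lemma 3.2** *Let $0<\delta\le\delta_0/R$, let $J$ be an integer, and let $\mathbf a$ be a word of length $k$ with $1\le k\le J$. Let $\mathbf a'$ range over the words obtained by appending between $0$ and $J$ letters to $\mathbf a$. There are complex measures $\nu_{\mathbf a'}(d\xi,d\zeta)$ on $\mathbb R^d\times\{|\zeta|\le\sqrt J/R\}$, each satisfying $\int(1+|\xi|)\,d|\nu_{\mathbf a'}|\le C^J$, such that for every $b\in\mathbb R^d$*
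$$\Big\|q_{b+\delta x}(\mathbf a)-\sum_{\mathbf a'}\int e^{i\langle\xi,x\rangle}q_{b+\zeta}(\mathbf a')\,d\nu_{\mathbf a'}\Big\|_{L_4}\le e^{-9J}\sum_{\mathbf a'}M_{1/R^2}(b,\mathbf a').$$
*The norm is taken in $x$, and the measures do not depend on $b$.*

**Proof.** *The expansion.* Put $f_{\mathbf a'}(x)=q_{b+\delta x}(\mathbf a')$. If $\mathbf a'$ has letters $a_1,a_2,\dots$, its derivative in the direction $h$ is
$$\partial_hf_{\mathbf a'}=\sum_{i\le|\mathbf a'|}\sum_a\langle\delta(\theta_{a_i}-\theta_a),h\rangle\,f_{\mathbf a'a}.\tag{3.5}$$
For a smooth function $f$, set $f[z_0]=f(z_0)$ and
$$f[z_0,\dots,z_j]=\int_{0\le s_1\le\dots\le s_j\le1}f\big(s_1z_0+(s_2-s_1)z_1+\dots+(1-s_j)z_j\big)\,ds.$$
The domain has volume $1/j!$. The fundamental theorem of calculus gives
$$f[z_0,\dots,z_{j-1},x]=f[z_0,\dots,z_j]+(\partial_{x-z_j}f)[z_0,\dots,z_j,x].\tag{3.6}$$

A *branch* of length $j\le J$ consists of an extension $\mathbf a'=(a_1,\dots,a_{k+j})$ of $\mathbf a$ and of indices $i_l\le k+l-1$, for $1\le l\le j$. The number of branches with a given word $\mathbf a'$ is
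$$k(k+1)\cdots(k+j-1)\le j!\,4^J.\tag{3.7}$$
Along a branch, write $\delta(\theta_{a_{i_l}}-\theta_{a_{k+l}})=r_le_l$, with $|e_l|=1$ and $0\le r_l\le2\delta_0$.

Fix a smooth $\varphi\ge0$, supported in $[-1,1]$, whose integer translates sum to one. Given a branch and $\mathbf n\in\mathbb Z^j$, define
$$z_0=0,\qquad z_l=z_{l-1}+n_le_l,\qquad\Delta_l(x)=\langle e_l,x-z_{l-1}\rangle,$$
$$\chi(x)=\prod_{l\le j}\varphi(\Delta_l(x)-n_l),\qquad W(x)=\chi(x)\prod_{l\le j}r_l\Delta_l(x).$$
Summing over $n_j,\dots,n_1$ in this order shows that $\sum_{\mathbf n}\chi=1$ on each branch. Let $\sum^{(j)}$ denote the sum over all branches of length $j$ and all $\mathbf n\in\mathbb Z^j$. Then
$$f_{\mathbf a}(x)=\sum_{j<J}\sum\nolimits^{(j)}W(x)f_{\mathbf a'}[z_0,\dots,z_j]+\sum\nolimits^{(J)}W(x)f_{\mathbf a'}[z_0,\dots,z_{J-1},x].\tag{3.8}$$
To see this, start from $f_{\mathbf a}[x]$. At depth $j$, apply (3.6) and (3.5) to each remainder term, and insert $1=\sum_{n_{j+1}}\varphi(\Delta_{j+1}-n_{j+1})$. For each $x$, only finitely many terms are nonzero.

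*Control of the nodes.* Fix a branch. Let $P$ be the orthogonal projection onto the span of $e_1,\dots,e_j$, and let $Q=|Px|^2+J$. Neither depends on $\mathbf n$. We have
$$|Px-z_l|^2=|Px-z_{l-1}|^2-\Delta_l^2+(\Delta_l-n_l)^2.$$
Where $\chi(x)\ne0$, the last term is at most one. Summing over $l$ then gives
$$\sum_l\Delta_l^2\le Q,\qquad\max_l|z_l|^2\le4Q,\qquad\sum_ln_l^2\le4Q.\tag{3.9}$$
We retain the terms of (3.8) for which $j<J$, $\max_l|z_l|^2\le1440J$ and $\sum_ln_l^2\le1440J$. By (3.9), a discarded term with $j<J$ vanishes unless $Q>360J$.

*The discarded terms.* Since $|\Delta|\le4e^{\Delta^2/64}$, (3.9) gives $|W|\le\chi\,(8\delta_0)^je^{Q/64}$. Where $\chi\neq0$, the function $f_{\mathbf a'}$ is evaluated at points $sx+z$ with $0\le s\le1$ and $|z|^2\le4Q$. Put $M=M_{1/R^2}(b,\mathbf a')$. By (3.3), these values are at most
$$Me^{\delta_0^2(4Q+\langle u,x\rangle^2)}\le Me^{(Q+\langle u,x\rangle^2)/64},$$
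where $u$ depends only on $b$ and $\mathbf a'$.

For $j=J$ we use $8\delta_0\le e^{-11.25}$. For $j<J$ we use $\mathbf 1\{Q>360J\}\le e^{Q/32-11.25J}$. In both cases, since $\sum_{\mathbf n}\chi=1$, the discarded terms of the branch have total absolute value at most
$$\frac M{j!}\,e^{-11.25J}\exp\Big(\frac Q{16}+\frac{\langle u,x\rangle^2}{64}\Big).$$
The last exponent is at most $J/16+\frac5{64}|P'x|^2$, where $P'$ is a projection of rank at most $J+1$. The exponential therefore has $L_4$ norm at most $e^{J/16}(8/3)^{(J+1)/8}\le2^J$. Summing over the branches by (3.7), and using $8e^{-11.25}\le e^{-9}$, we obtain the stated error.

*The retained terms.* Each factor $\Delta_l\varphi(\Delta_l-n_l)$ is a ridge function in a unit direction, whose profile is a translate of $s\mapsto(s+n_l)\varphi(s)$. Its $\mathcal B$ norm is at most $C(1+|n_l|)$. Hence, on each branch,
$$\sum_{\mathbf n\text{ retained}}\|W\|_{\mathcal B}\le e^{1440J}\Big(C\sum_{n\in\mathbb Z}(1+|n|)e^{-n^2}\Big)^j\le C^J.$$
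Also, $f_{\mathbf a'}[z_0,\dots,z_j]$ is the integral of $q_{b+\zeta}(\mathbf a')$ against a positive measure of mass $1/j!$, carried by $|\zeta|\le\delta\sqrt{1440J}\le\sqrt J/R$. Take the product of this measure with the Fourier measure of $W$, and let $\nu_{\mathbf a'}$ be the sum of these products over the retained terms with word $\mathbf a'$. It does not involve $b$, and (3.7) gives the required bound on it. □

For complex $|w|\le1$, let $U_w$ be the Mehler operator, which multiplies the $k$-th Wiener chaos of $L_2(\gamma)$ by $w^k$ (see Janson, 1997). It is unitary when $|w|=1$. The formula
$$U_wh(x)=\mathbb E\,h\big(wx+\sqrt{1-w^2}Z\big)\tag{3.10}$$
holds when $w$ is real, and for all $w$ when $h$ is a polynomial. For $|w|<1$, put
$$\tau(w)=\frac{|1-w|^2}{1-|w|^2}.$$

For $0<s\le1$ and a function $\Omega(z,g)$ of two vector variables, define
$$\Pi_s\Omega(x)=\mathbb E\,\Omega\big(\sqrt{1-s}\,x+\sqrt sZ,\ \sqrt s\,x-\sqrt{1-s}Z\big).$$
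The two arguments $z,g$ satisfy $\sqrt{1-s}\,z+\sqrt s\,g=x$. When $x\sim\gamma_\theta$, they are independent and $g\sim\gamma_{\sqrt s\theta}$. By Jensen's inequality,
$$\|\Pi_s\Omega\|_\theta\le\sup_z\|\Omega(z,\cdot)\|_{\sqrt s\theta}.\tag{3.11}$$

Part (i) of the next lemma is a form of a known bound for composition operators on Fock space (Carswell, MacCluer, and Schuster, 2003). Part (ii) is the random restriction.

**Lemma 3.3** *Let $|w|<1$.*

*(i) For bounded $h$, we have $\|U_wh\|_\theta\le e^{|\theta|^2\tau(w)/2}\|h\|_\theta$, and $w\mapsto U_wh$ is analytic in $L_2(\gamma_\theta)$.*

*(ii) Let $(h_\omega)$ be a uniformly bounded measurable family, let $\lambda$ be a finite positive measure, and let $s=\min\{1,2\tau(w)\}$. Then*
$$\Big\|\int|U_wh_\omega|\,\lambda(d\omega)\Big\|_\theta\le e^{|\theta|^2\tau(w)}\sup_{b\in\mathbb R^d}\int\|h_\omega(b+\sqrt s\,\cdot)\|_0\,\lambda(d\omega).$$

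**Proof.** (i) Let $h$ be a polynomial, and let $S_y$ denote translation by $y\in\mathbb C^d$. By (3.10), $S_yU_w=U_wS_{wy}$. Write $w-1=|1-w|e^{i\vartheta}$ and $y=|1-w|\theta$. Then
$$S_\theta U_wh=U_wS_{(w-1)\theta}S_\theta h=U_{we^{-i\vartheta}}S_yg,\qquad g=U_{e^{i\vartheta}}S_\theta h.$$
Thus $\|U_wh\|_\theta=\|U_{|w|}S_yg\|_0$ and $\|g\|_0=\|h\|_\theta$. Since $y$ is real, a shift of $Z$ in (3.10) and the Cauchy–Schwarz inequality give
$$|U_{|w|}S_yg|^2\le e^{|y|^2/(1-|w|^2)}\,U_{|w|}(|g|^2).$$
Integration against $\gamma$ proves the bound for polynomials. These are dense in $L_2(\gamma+\gamma_\theta)$, so the bound extends to bounded $h$. Analyticity follows by locally uniform convergence in $w$.

(ii) Define $v$ by $w=1-s+sv$. If $s=1$, then $v=w$. If $s=2\tau(w)$, the identity $1+1/\tau(w)=2\operatorname{Re}\frac1{1-w}$ gives $(1-|v|^2)/|1-v|^2=1+2\tau(w)$. In both cases, $|v|<1$ and $s\tau(v)\le2\tau(w)$.

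For a function $h$, put $h^z(g)=h(\sqrt{1-s}\,z+\sqrt s\,g)$. Then
$$U_wh=\Pi_s\big[(z,g)\mapsto U_vh^z(g)\big].$$
Indeed, both sides are contractions of $L_2(\gamma)$. Both send $e^{\langle y,x\rangle-|y|^2/2}$ to $e^{w\langle y,x\rangle-w^2|y|^2/2}$, and these exponentials span a dense subspace. By (3.11) and Minkowski's inequality, the left side of (ii) is at most
$$\sup_z\int\|U_vh_\omega^z\|_{\sqrt s\theta}\,\lambda(d\omega).$$
It remains to apply (i) and to take $b=\sqrt{1-s}\,z+s\theta$. □

The following is a crude version of the sampling argument of Maurey and Barron (1993).

**Lemma 3.4** *If $\|g\|_{\mathcal B}\le V$ with $V\ge2$, there is a network $f$ of size at most $V^C$ such that $\|\operatorname{Re}g-f\|_{L_4}\le6/V$.*

**Proof.** Removing the frequencies $|\xi|>V^2$ changes $g$ by at most $1/V$ uniformly. What remains has the form $\mathbb E[\omega e^{i\langle\xi,x\rangle}]$, for a random pair with $|\omega|\le V$ and $|\xi|\le V^2$. Some average of $\lceil V^8\rceil$ realizations has squared $L_2(\gamma)$ error at most $V^{-6}$. Its uniform error is at most $2V$, so its $L_4$ error is at most $\sqrt2/V$.

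The real part of each realization is a ridge function in a unit direction, with a profile that is bounded by $V$ and $V^3$-Lipschitz. Replace this profile by a step function interpolating it on a grid of mesh at most $V^{-4}$ in $[-V^4,V^4]$, and constant on each side of that interval. This takes at most $3V^8$ jumps, each of size at most $2V$. By Chebyshev's inequality, the $L_4$ error is at most $3/V$.

Finally, replace each step $\mathbf 1\{s>s_0\}$ by $\sigma(\lambda(s-s_0))$. The additional error tends to zero as $\lambda\to\infty$, by dominated convergence. □

**Lemma 3.5** *Consider two laws of $(X,Y)$, with $Y\in[-1,1]$ and positive densities for $X$, at total variation distance $\mathrm{TV}$. If $m,m'$ are their regression functions and $\mu$ is the first law of $X$, then $\|m-m'\|^2_{L_2(\mu)}\le8\,\mathrm{TV}$.*

**Proof.** Let $D,D'$ be the two densities. We have $(m-m')D=(mD-m'D')+m'(D'-D)$. Each term on the right has $L_1$ norm at most $2\,\mathrm{TV}$, and $|m-m'|\le2$. □

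### 3.2 Proof of Theorem 2.1 (i)

By enlarging $\overline C$, we may assume that $R\ge8$. Suppose first that $(\Theta,Y)$ takes finitely many values $(\theta_a,y_a)$. Then (2.1) reads $m(x)=\sum_ay_aq_x(a)$ for suitable weights $\pi_a$. Given an integer $J\ge1$, we shall construct $g$ such that
$$\|m-g\|_*\le3e^{-J},\qquad\|g\|_{\mathcal B}\le\exp(CJR^2\log^3R).\tag{3.12}$$
Set $\delta=\delta_0/R$ and $w_*=\sqrt{1-\delta^2}$.

*Step 1: an analytic family.* Apply Lemma 3.2 to each one-letter word. This yields a measure $\nu_{\mathbf a}$ for every word with $1\le|\mathbf a|\le J+1$. From now on, $\mathbf a$ ranges over these words. Put
$$\Omega(z,g)=\sum_{\mathbf a}y_{a_1}\int e^{i\langle\xi,g\rangle}q_{w_*z+\zeta}(\mathbf a)\,d\nu_{\mathbf a}.$$
By Lemma 3.2 and (3.2), for every $z$,
$$\|m(w_*z+\delta\,\cdot)-\Omega(z,\cdot)\|_{L_4}\le e^{-9J}(J+1)e^{(J+1)/2}\le e^{-7J}.$$
Together with (3.11) and (3.1), this gives $\|m-\Pi_{\delta^2}\Omega\|_*\le e^{-J}$.

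For $|w|<1$, define
$$F_w(x)=\sum_{\mathbf a}y_{a_1}\int e^{i\langle\xi,x\rangle/\delta}\,U_wh_{\mathbf a,\xi,\zeta}(x)\,d\nu_{\mathbf a},\qquad h_{\mathbf a,\xi,\zeta}(z)=e^{-iw_*\langle\xi,z\rangle/\delta}q_{w_*z+\zeta}(\mathbf a).$$
By Lemma 3.3 (i), $F_w$ is analytic in $w$ with values in each $L_2(\gamma_\theta)$. In $\Pi_{\delta^2}\Omega(x)$, the arguments are $z=w_*x+\delta Z$ and $g=(x-w_*z)/\delta$. Hence $\Pi_{\delta^2}\Omega=F_{w_*}$ by (3.10), and
$$\|m-F_{w_*}\|_*\le e^{-J}.\tag{3.13}$$

*Step 2: growth in the disc.* Let $s=\min\{1,2\tau(w)\}$ and $v=8s+R^{-2}$. Since $|\zeta|^2\le J/R^2$, (3.3) gives
$$|h_{\mathbf a,\xi,\zeta}(b+\sqrt s\,x)|\le M_v(w_*b,\mathbf a)\,e^{J+\langle u,x\rangle^2/8}.$$
The $L_2(\gamma)$ norm of the right side is at most $2e^JM_v(w_*b,\mathbf a)$. By (3.2),
$$\sum_{\mathbf a}M_v(w_*b,\mathbf a)\le(J+1)e^{(J+1)(4sR^2+1/2)}\le C^Je^{16JR^2\tau(w)}.$$
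Lemma 3.3 (ii), applied with $\omega=(\mathbf a,\xi,\zeta)$ and the measures $|\nu_{\mathbf a}|$, now yields
$$\|F_w\|_*\le C^Je^{17JR^2\tau(w)}.\tag{3.14}$$

*Step 3: small real parameters.* Let $0<w\le\delta$, and let $N\ge\max\{J+1,R^2\}$ be an integer. We claim that there is $g_w$ with
$$\|F_w-g_w\|_*\le C^Je^{-N},\qquad\|g_w\|_{\mathcal B}\le C^N.\tag{3.15}$$
Put $b=w_*\sqrt{1-w^2}Z$. By (3.10),
$$F_w(x)=\mathbb E\sum_{\mathbf a}y_{a_1}\int e^{i\langle\xi,(1-w_*w)x-b\rangle/\delta}\,q_{b+\zeta+w_*wx}(\mathbf a)\,d\nu_{\mathbf a}.$$
Apply Lemma 3.2 to each $\mathbf a$, with $(w_*w,N)$ in place of $(\delta,J)$, at the base point $b+\zeta$. This approximates the last factor by
$$\sum_{\mathbf a'}\int e^{i\langle\xi',x\rangle}q_{b+\zeta+\zeta'}(\mathbf a')\,\nu_{\mathbf a,\mathbf a'}(d\xi',d\zeta').$$
Let $g_w$ be the result of this substitution.

Each word $\mathbf a'$ has length at most $2N$, and extends at most $N$ of the words $\mathbf a$. By (3.4) and (3.2),
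$$\|F_w-g_w\|_{L_4}\le C^Je^{-9N}N\sup_b\sum_{1\le|\mathbf a'|\le2N}M_{2/R^2}(b,\mathbf a')\le C^Je^{-9N}\,2N^2e^{2N}.$$
Since $R^2\le N$, the first bound in (3.15) follows from (3.1).

The frequencies of $g_w$ are $\xi''=(1-w_*w)\xi/\delta+\xi'$, and they satisfy $1+|\xi''|\le\delta^{-1}(1+|\xi|)(1+|\xi'|)$. As $|\zeta+\zeta'|\le2\sqrt N/R$, we also have $q_{b+\zeta+\zeta'}(\mathbf a')\le e^{2N}M_{1/R^2}(b,\mathbf a')$. Using (3.2) once more,
$$\|g_w\|_{\mathcal B}\le\delta^{-1}C^JC^Ne^{2N}\,2N^2e^N,$$
which proves the second bound.

*Step 4: extrapolation.* Let $\eta=1/\log R\le1/2$. For complex $|u|<1$, set
$$\Lambda(u)=\Big(\frac{1-u}{1+u}\Big)^{1-\eta},\qquad w(u)=\frac{1-\Lambda(u)}{1+\Lambda(u)}.$$
Since $|\arg\Lambda|<(1-\eta)\pi/2$, we have $\operatorname{Re}\Lambda\ge\eta|\Lambda|$. Thus $|w(u)|<1$ and
$$\tau(w(u))=\frac{|\Lambda|^2}{\operatorname{Re}\Lambda}\le\eta^{-2}\operatorname{Re}\Lambda.$$
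Let $A=17JR^2\log^2R$. By (3.14), the analytic function $\Phi(u)=e^{-A\Lambda(u)}F_{w(u)}$ satisfies $\|\Phi(u)\|_*\le C^J$ on the whole disc.

The map $w(\cdot)$ is an increasing bijection of $(0,1)$, with $w(u)\le u$. Let $u_*\ge w_*$ solve $w(u_*)=w_*$. Then $\Lambda(u_*)=\delta^2/(1+w_*)^2$, so that
$$A\Lambda(u_*)\le J\log^2R,\qquad1-u_*\ge(\delta^2/4)^{1+2\eta}\ge c/R^2.\tag{3.16}$$

Take the nodes $u_j=j\delta/\ell$, for $1\le j\le\ell$, and let
$$B(u)=\prod_{j=1}^\ell\frac{u-u_j}{1-u_ju},\qquad\lambda_j=\frac{B(u_*)}{B'(u_j)(u_*-u_j)}.$$
For $u_*<\varrho<1$, the residue theorem gives
$$\Phi(u_*)-\sum_j\lambda_j\Phi(u_j)=\frac1{2\pi i}\oint_{|u|=\varrho}\frac{B(u_*)\,\Phi(u)}{B(u)(u-u_*)}\,du.$$
We have $0\le B(u_*)\le u_*^\ell$, and $|B|=1$ on the unit circle. Let $\varrho\to1$ and multiply by $e^{A\Lambda(u_*)}$. With $\lambda_j'=\lambda_je^{A\Lambda(u_*)-A\Lambda(u_j)}$, (3.16) gives
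$$\Big\|F_{w_*}-\sum_j\lambda_j'F_{w(u_j)}\Big\|_*\le C^JR^2\exp\big(J\log^2R-c\ell/R^2\big).\tag{3.17}$$
This is at most $e^{-J}$ for $\ell=\lceil C_1JR^2\log^2R\rceil$, with $C_1$ a large absolute constant.

As $\Lambda$ decreases on $(0,1)$, we have $|\lambda_j'|\le|\lambda_j|$. Moreover, $u_*-u_j\ge1/2$ and $|B'(u_j)|\ge(\delta/\ell)^{\ell-1}(j-1)!\,(\ell-j)!$. Therefore
$$\sum_j|\lambda_j'|\le\frac{2\,(2\ell/\delta)^{\ell-1}}{(\ell-1)!}\le(2e/\delta)^\ell.$$
Use (3.15) with $N=\lceil C_2\ell\log R\rceil$, for a large absolute $C_2$, and set $g=\sum_j\lambda_j'g_{w(u_j)}$. Then (3.13), (3.15) and (3.17) give (3.12).

*Conclusion.* A general pair $(\Theta,Y)$ is a pointwise limit of finitely valued pairs with the same bounds. By (2.1), the corresponding Bayes inverses converge pointwise and boundedly, hence in $\|\cdot\|_*$ by (3.1). So we may pass to a finite model at the cost of an error $\varepsilon/3$.

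Take $J=\lceil\log(9/\varepsilon)\rceil\le C\log(1/\varepsilon)$ in (3.12), and apply Lemma 3.4 with $V=\max\{\|g\|_{\mathcal B},18e^{R^2/4}/\varepsilon\}$. By (3.1), the total error in $\|\cdot\|_*$ is at most $\varepsilon$. The size is at most $V^C\le\varepsilon^{-\overline CR^2\log^3R}$. The last assertion of (i) holds because $\mu$ is a mixture of the $\gamma_\theta$ with $|\theta|\le R$. □

### 3.3 Proof of Theorem 2.1 (ii)

*Step 1: the model.* We consider the detection of a Gaussian signal in noise. Let $j\ge R$ be an odd integer, $d=\lfloor R^2j/4\rfloor$ and $a=d/2$. Let $Y\in\{0,1\}$ have odds
$$\frac{\mathbb P(Y=1)}{\mathbb P(Y=0)}=(1+1/j)^ae^{-a/(j+1)}\le e^{a/j^2}\le e^{j/8}.$$
Put $\Theta_0=YZ/\sqrt j$ and $\Theta=\Theta_0\mathbf 1\{|\Theta_0|\le R\}$. Then $(\Theta,Y)$ is a model of radius $R$, and $\mu\ge\mathbb P(Y=0)\gamma\ge e^{-j}\gamma$.

Let $\phi(z)=1/(1+e^{-z})$. By Bayes' formula, the regression function of $Y$ on $\Theta_0+G$ is
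$$m_0(x)=\psi(|x|^2/2),\qquad\psi(u)=\phi\Big(\frac{u-a}{j+1}\Big).$$
A Chernoff bound gives $\mathbb P(\Theta\ne\Theta_0)\le2^{d/2}e^{-R^2j/4}\le e^{-R^2j/8}$. By Lemma 3.5,
$$\|m-m_0\|_{L_2(\mu)}\le3e^{-R^2j/16}.\tag{3.18}$$

*Step 2: $m_0$ has mass in chaoses of order at least $cd$.* The variable $V=|Z|^2/2$ has the Gamma law of shape $a$. Let $\psi_k$ be the coefficients of $\psi$ in the corresponding orthonormal Laguerre basis. The $k$-th basis function, evaluated at $|x|^2/2$, lies in the chaos of order $2k$. Write $(k)_l=k(k-1)\cdots(k-l+1)$. Rodrigues' formula, integration by parts and Parseval's identity give
$$E_l:=\mathbb E\big[V^l\psi^{(l)}(V)^2\big]=\sum_k(k)_l\,\psi_k^2.$$

We have $|\phi|\le1$ on the strip $|\operatorname{Im}z|\le\pi/2$, so $|\phi^{(l)}|\le l!$ on the real line. For $R_0$ large we have $a\ge2j$, and hence
$$E_{2j}\le4^{2j}(a+2j)^{2j}\le(8a)^{2j}.$$

Since $j$ is odd, the expansion $\phi(z)=\frac12+\sum_{i\ge0}2z/(z^2+(2i+1)^2\pi^2)$ shows that $|\phi^{(j)}(0)|\ge2\,j!\,\pi^{-j-1}$. Using the bound on $\phi^{(j+1)}$ and $j!\ge((j+1)/e)^j$, we obtain
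$$|\psi^{(j)}|\ge e^{-j}\pi^{-j-1}\quad\text{on }[a,a+\pi^{-j-1}].$$
On this interval the density of $V$ is at least $ca^{-1/2}\ge cj^{-3/2}$. Thus $E_j\ge(c_1a)^j$ for an absolute constant $c_1\in(0,1]$.

Let $k_0=c_1a/2$, which is at least $3j$ when $R_0$ is large. The indices $k\le k_0$ contribute at most $k_0^j\le E_j/2$ to $E_j$. For $k>k_0$, we have $(k)_j^2\le2^j(k)_{2j}$. The Cauchy–Schwarz inequality then gives
$$\sum_{k>k_0}\psi_k^2\ge\frac{E_j^2}{4\cdot2^jE_{2j}}\ge\frac14\Big(\frac{c_1^2}{128}\Big)^j.\tag{3.19}$$

*Step 3: a few ridge functions cannot capture this mass.* Fix $k>k_0$. Up to a constant factor, the chaos of order $2k$ is isometric to the space of symmetric tensors of order $2k$. We view these tensors as $d^k\times d^k$ matrices with the Frobenius norm.

The component of a ridge function in the direction $e$ is a multiple of $e^{\otimes2k}$, which has rank one. The component of $m_0$ is rotation invariant, so it is a multiple of $\Sigma=\mathbb E\,\omega^{\otimes2k}$, with $\omega$ uniform on the unit sphere. We have $\|\Sigma\|_F^2=\mathbb E\,\omega_1^{2k}$. The nonzero eigenvalues of $\Sigma$ are those of the kernel $\langle\omega,\omega'\rangle^k$, so Schur's test gives $\|\Sigma\|_{\rm op}\le\mathbb E|\omega_1|^k$.

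Let $h(s)=\log\mathbb E|\omega_1|^s$. Up to an additive constant, it equals $\log\Gamma(\frac{s+1}2)-\log\Gamma(\frac{s+d}2)$. Comparison with an integral gives
$$h''(s)=\sum_{i\ge0}\Big[\frac1{(s+1+2i)^2}-\frac1{(s+d+2i)^2}\Big]\ge\frac{d-1}{2(s+1)(s+d)}.$$
So $h''\ge0$ on $[0,\infty)$, and $h''\ge1/(8d)$ on $[0,d]$. As $h(0)=0$ and $2k_0\le d$,
$$\log\frac{\|\Sigma\|_F^2}{\|\Sigma\|_{\rm op}^2}\ge h(2k)-2h(k)=\int_0^k\!\!\int_0^kh''(s+s')\,ds\,ds'\ge\frac{k_0^2}{8d}=c_2d,$$
where $c_2=c_1^2/128$.

Now let $f$ be a sum of $K\le\frac12e^{c_2d}$ ridge functions in $L_2(\mu)\subset L_2(\gamma)$. Its component of order $2k$ has rank at most $K$. By the Eckart–Young theorem, the squared distance from $\Sigma$ to any such matrix is at least
$$\|\Sigma\|_F^2-K\|\Sigma\|_{\rm op}^2\ge\tfrac12\|\Sigma\|_F^2.$$
Summing over $k$ gives $\|m_0-f\|_0^2\ge\frac12\sum_{k>k_0}\psi_k^2$.

Combine this with (3.19), (3.18) and $\mu\ge e^{-j}\gamma$. There is an absolute constant $C_3\ge1$ such that, for $R_0$ large enough,
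$$\|m-f\|_{L_2(\mu)}\ge2e^{-C_3j}-3e^{-R^2j/16}>e^{-C_3j}.$$
Given $\varepsilon\le e^{-3C_3R}$, take for $j$ the largest odd integer not exceeding $\log(1/\varepsilon)/C_3$. Then $j\ge\log(1/\varepsilon)/(3C_3)\ge R$, $e^{-C_3j}\ge\varepsilon$ and $d\le R^2\log(1/\varepsilon)$. Finally, $\frac12e^{c_2d}\ge\varepsilon^{-\underline CR^2}$ for a suitable absolute constant $\underline C$. □

### 3.4 Proof of Theorem 2.2

(i) Write $\varepsilon=\varepsilon_n$, and let $t_l$ be the grid point attached to $\Psi_l$. By independence, $m(\cdot,t)$ is the Bayes inverse of the model $(\Theta(S,t),Y)$. Let $f_l$ be the network given by Theorem 2.1 (i) at $t_l$. Then
$$f(x,t)=\sum_l\Psi_l(t)f_l(x)$$
belongs to $\tilde{\mathcal F}_n\subset\mathcal F_n$.

Let $\mu_t$ be the law of $X$ given $T=t$. It is a mixture of the $\gamma_\theta$ with $|\theta|\le R$, so $f_l$ is within $\varepsilon$ of $m(\cdot,t_l)$ in $L_2(\mu_t)$. The total variation distance between $\gamma_\theta$ and $\gamma_{\theta'}$ is at most $|\theta-\theta'|$. Hence, if $\Psi_l(t)>0$, (2.2) shows that the laws of $(X,Y)$ at $t$ and at $t_l$ are at distance at most $H\varepsilon^2$. The $\Psi_l$ form a partition of unity, so Lemma 3.5 gives
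$$\int(f-m)^2\,d\mu\le\big(1+\sqrt{8H}\big)^2\varepsilon^2.$$

Every element of $\mathcal F_n$ is bounded by $\beta=(K_n+1)\rho_n$. Let $D_n\le4\beta^2$ be the supremum over $\mathcal F_n$ of the absolute difference between the empirical and true squared risks. Inequality (3.14) of Frouin and Pelletier (2009) gives, for $0<s\le4\beta^2$,
$$\mathbb P(D_n>s)\le24\Big(\frac{6912e\beta^2}s\Big)^{2(L_n+1)+2K_n(L_n(d+2)+2)}\exp\Big(-\frac{ns^2}{2048\beta^4}\Big).$$
Its proof uses $|\Psi_l|\le1$ and $|Y|\le\beta$, but not the boundedness of $X$. Integrating this bound, and using $L_n\le K_n\le2\cdot3^p\varepsilon^{-\kappa-2p/\alpha}$, we get
$$\mathbb ED_n\le C\beta^2\sqrt{\frac{K_nL_nd\log n}n}\le CK_n^5\,\varepsilon^{1/r}\le C\,3^{5p}\varepsilon^2.$$
The definition of $m_n$ implies $\int(m_n-m)^2d\mu\le\int(f-m)^2d\mu+2D_n+\varepsilon^2$, and (i) follows.

(ii) Apply Theorem 2.1 (ii) with $\varepsilon=(n+1)^{-1/(\underline CR^2)}$, which is admissible for large $n$, and use the resulting model at every $t$. Then $d\le C\log n$. For each $t$, the function $f(\cdot,t)$ is a sum of at most $n+1$ bounded ridge functions. Its squared error therefore exceeds $\varepsilon^2\ge n^{-C/R^2}$, and it remains to integrate in $t$. □
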